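# Limits of Localized Data Shapley: Tight Distance-Evaluation Bounds on Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized data Shapley speeds up the valuation of threshold-based $K$-nearest neighbor (KNN) models by using landmarks and the triangle inequality to skip distance evaluations. We determine how many evaluations such a method can skip, for unweighted KNN with fixed $K$ and algorithms that are correct for every metric. The input has $n$ training and $n$ test points, drawn independently from a density bounded above and below on $[0,1]^d\times\{0,1\}$, with $d\ge2$ fixed. Let $s=n\tau^d$, where $\tau$ is the threshold radius. For sufficiently large $s$ and sufficiently small $\varepsilon\ge0$, guaranteeing $\ell_1$ error $\varepsilon$ requires $\Omega(n\min\{s^{3/5},\varepsilon^{-3/7}\})$ evaluations if $d=2$ and $\Omega(n\min\{s,\varepsilon^{-(d-1)/2}\})$ if $d\ge3$, with probability 0.99. A multi-level landmark algorithm matches both bounds up to a constant factor and an additive $O(n\log^{d-1}n)$. For exact values, paying once per neighbor of each test point is therefore optimal from dimension three on, and polynomially wasteful in the plane.

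## 1 Introduction

Data valuation divides the utility of a model among its training examples, and the Shapley value is a standard rule for doing so [2]. It is expensive in general. For KNN models, however, Jia et al. [3] reduced it to sorting the training set once per test point. With $n$ training and $n$ test points, this takes $n^2$ distance evaluations.

Zhang et al. [1] lowered the cost for threshold-based KNN, in which a test point ignores everything beyond a radius $\tau$. Their algorithm measures distances to a few landmarks and discards far points by the triangle inequality. Suppose the data are 3-perturbation resilient, with $k$ clusters of size at most $s$ and optimal radius at least $\tau$. Their Theorem 4 then gives exact values at cost $nk+ns$, up to dimension and logarithmic factors. At best, this is $n^{3/2}$.

The term $ns$ pays for measuring every nearby training point from every test point. It is not clear that this is necessary. Unweighted KNN values depend only on the *order* of the neighbors, and landmarks might certify that order without measuring most of the distances. Zhang et al. caution that landmarks may fail in high dimension. The known lower bound of that kind for pivot indexes [7] needs superlogarithmic dimension, so it does not address this question in fixed dimension.

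In this paper, we answer the question for random data with noisy binary labels in a cube of fixed dimension, with $K$ fixed. We allow every algorithm that, like that of [1], is correct for all metrics. Table 1 gives the results, where $s=n\tau^d$ is the order of the number of neighbors of a test point.

**Table 1:** Optimal number of distance evaluations for large $s$ and small $\varepsilon$, with probability 0.99. The bounds hold up to constant factors, with an additive $n\log^{d-1}n$ in the upper bound.

| Dimension | Exact values | Guaranteed $\ell_1$ error $\varepsilon$ |
|---|---|---|
| $d=2$ | $ns^{3/5}$ | $n\min\{s^{3/5},\varepsilon^{-3/7}\}$ |
| $d\ge3$ | $ns$ | $n\min\{s,\varepsilon^{-(d-1)/2}\}$ |

For $d\ge3$, the term $ns$ is unavoidable on typical inputs, even when an error of order $s^{-2/(d-1)}$ is tolerated. It follows that the exponent $3/2$ of [1] is optimal for metric algorithms on some arbitrarily resilient three-dimensional data. In the plane, a factor $s^{2/5}$ can be saved, and exact valuation with constant $\tau$ takes $\Theta(n^{8/5})$ evaluations.

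Section 2 fixes the model. Section 3 presents the lower bound, Section 4 the matching algorithm, and Section 5 the limitations. Appendix A contains the proofs, and Appendix B discusses earlier work and the techniques we borrow.

## 2 Preliminaries

In this section, we recall how the values depend on the neighbor order and define the cost model.

### 2.1 Threshold-Based KNN Shapley Value

Let $D$ and $D_{\rm test}$ contain $n$ labeled points each, and let $\mathsf d$ be a metric on their union. For a test point $t$ and a set $S\subseteq D$, take the $K$ nearest points of $S$ within distance $\tau$ of $t$, or all of them if there are fewer. Ties are broken by index. The utility of $S$ is $1/K$ times the number of these points that have the label of $t$. This is Eq. (3) of [1] with constant weights. Write $\phi(z\mid t)$ for the Shapley value of $z$ in this game, and $\phi(z)=\frac1n\sum_t\phi(z\mid t)$.

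List in order of distance any set of training points that includes all those within $\tau$ of $t$. Let the bit $\chi_i$ be 1 if the $i$-th point is within $\tau$ and has the label of $t$, and 0 otherwise. Unrolling the recursion of [3] (Theorem 2 in [1]) gives the value of the $i$-th point as

$$\Phi_i=g_i\chi_i-\sum_{j>i}(g_{j-1}-g_j)\chi_j,\qquad g_j=\frac1{\max\{K,j\}}.\tag{1}$$

Unlisted points have value zero. We also apply (1) to arbitrary orders and bits.

**Lemma 1.** *Exchange the points at positions $j$ and $j+1$, together with their bits.*

1. *If the bits are equal, no point changes value.*
2. *If the bits were $(1,0)$ and $j>K$, both points lose $c_j=1/(j(j+1))$, each earlier point gains $2c_j/(j-1)$, and later points are unaffected.*
3. *In every case, the value vector changes by at most $4K/j^2$ in $\ell_1$.*

*Moreover, flipping the bit at position $j$ changes the vector by at most $2/j$ in $\ell_1$.*

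All four statements follow by substitution in (1), since $g_j-g_{j+1}$ equals $c_j$ for $j\ge K$ and zero for $j<K$.

### 2.2 Metric Algorithms and Random Instances

A *metric algorithm* receives the labels and parameters and may evaluate $\mathsf d$ on any pair of data points. As in [5], its cost is the number of pairs evaluated.

**Definition 1 (Soundness).** A metric algorithm is *$\varepsilon$-sound* if, for every metric and every outcome of its random choices, its output is within $\ell_1$ distance $\varepsilon$ of $\phi$.

The total utility is at most 1, so $\varepsilon$ bounds the total misallocated payment on that scale. The exact methods of [1, 3] are 0-sound.

**Definition 2 (Random instance).** Let $Q=[0,1]^d$. In a *random instance*, the $2n$ labeled points are independent with a density between $1/\gamma$ and $\gamma$ on $Q\times\{0,1\}$, and $\mathsf d(u,v)=|u-v|$ is Euclidean.

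One example is uniform features with any labeling rule and a constant rate of random label flips.

Throughout, $d\ge2$, $K$ and $\gamma$ are fixed. All constants, including those hidden by $\lesssim$ and $\asymp$, may depend on them. We assume $0<\tau\le\sqrt d$ and put $s=n\tau^d$. Define

$$(\alpha,\nu)=\begin{cases}(7/5,\ 3/5)&d=2,\\(2/(d-1),\ 1)&d\ge3,\end{cases}\qquad T=\min\{s,\varepsilon^{-1/\alpha}\}^{\nu},$$

with $T=s^\nu$ when $\varepsilon=0$. Every entry of Table 1 equals $nT$.

## 3 Lower Bound by Stretching Distances

In this section, we construct many small changes to the metric. Each alters the values, and each can be detected only by evaluating one of a few pairs.

### 3.1 Stretched Metrics

For a test point $t$, a training point $z$ and $\eta>0$, define

$$\mathsf d_{t,z}(t,u)=\max\{|t-u|,\ |t-z|+\eta-|z-u|\}\qquad(u\ne t),$$

and leave all other distances Euclidean. The right side is 1-Lipschitz in $u$ and at least $|t-u|$, so $\mathsf d_{t,z}$ is a metric. It moves $z$ away from $t$ by exactly $\eta$, and any other point by at most $\eta$. The points that move form the *block*

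$$\mathcal B(t,z)=\{\text{data points }u\ne t:\ |t-u|+|u-z|<|t-z|+\eta\}.$$

Given a parameter $M$ and a small constant $\kappa$, set

$$R=(M/n)^{1/d},\qquad\theta=\kappa M^{-\alpha},\qquad\eta=\theta R.$$

Suppose $z$ has the label of $t$ and $R/2\le|t-z|\le R$. A *partner* of $z$ is a training point $z'$ of the other label with $0<|t-z'|-|t-z|<\eta$. If $z$ has a partner, we call it a *target* of $t$. A training point $u$ is *isolated* at $t$ if every other training point $v$ has $\big||t-u|-|t-v|\big|>\eta$.

**Lemma 2.** *There are constants $\kappa,M_0,c_1>0$ with the following property. If $M_0\le M\le s/(4\sqrt d)^d$, then with probability at least 0.99 a random instance has a family $\mathcal F$ of pairs $(t,z)$, with $z$ a target of $t$, such that:*

1. *Members with the same $t$ have disjoint blocks.*
2. *Every training point of $\mathcal B(t,z)$ other than $z$ is isolated at $t$.*
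3. *Each member has at most $W=1+M^{1-\alpha}$ partners, and these numbers sum to at least $c_1nM^2\theta$.*
4. *Each $t$ that occurs has $\Omega(M)$ training points closer than $R/2$ and $O(M)$ within $2R$.*

For exact values, an algorithm must inspect every block. For approximate values, we must also show that many overlooked stretches can be combined without their effects cancelling.

**Theorem 3.** *There are constants $s_0,\varepsilon_0>0$ such that, for $s\ge s_0$ and $0\le\varepsilon\le\varepsilon_0$, a random instance has the following property with probability at least 0.99. Every $\varepsilon$-sound algorithm makes $\Omega(nT)$ evaluations on it. For $\varepsilon=0$, the same bound holds for the expected cost of every randomized algorithm that is exact with probability at least $2/3$ on each metric.*

The proofs are in Appendix A.1. The algorithm may be chosen after the instance, so the bound also applies when the best landmarks are known in advance.

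### 3.2 Perturbation Resilience

A $k$-center instance is *$\xi$-perturbation resilient* if its optimal clustering survives multiplying each distance by its own factor in $[1,\xi]$. This is the assumption behind Theorem 4 of [1]. Strengthening it does not weaken our lower bound.

**Corollary 4.** *For every $\xi\ge1$, $k\ge1$ and sufficiently large $n$, there is a $\xi$-perturbation resilient instance in $\mathbb R^3$ with $N=kn$ training points, $N$ test points, $k$ optimal clusters of size $2n$, and optimal radius at least $\tau$, on which exact valuation costs $\Omega(Nn)$ expected evaluations. This holds for every algorithm that is exact with probability at least $2/3$ on each metric. For $k=n$, the cost is $\Omega(N^{3/2})$.*

## 4 Valuation with Multi-Level Landmarks

In this section, we match Theorem 3. Chains of landmarks between two points bound their distance from above. Landmarks just behind the two points bound it from below.

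The following informal calculation explains the exact bounds. With $J$ evaluations per point, our bounds typically differ by $\delta=(J/n)^{1/d}J^{-2/(d-1)}$. This leaves about $s^2\delta/\tau$ pairs of neighbors unordered at each test point. In the plane that number is $(s/J)^{3/2}$, which balances $J$ at $J=s^{3/5}$. For $d\ge3$, it is at least $s$ whenever $J\le s$.

### 4.1 Algorithm Description

**Parameters.** A *scale* is a number $2^j\tau$ with $j\in\mathbb Z$. For a large constant $\Gamma$, let $M=\min\{s,\Gamma\varepsilon^{-1/\alpha}\}$. Let $R$ and $r$ be the largest scales not exceeding $(M/n)^{1/d}$ and $(M^\nu/n)^{1/d}$, respectively. Then $r\le R\le\tau$, and

$$J:=nr^d\asymp M^\nu,\qquad\delta:=rJ^{-2/(d-1)}\asymp RM^{-\alpha}.\tag{2}$$

The *levels* are the integers $i\ge0$ with $\rho_i:=2^ir\le\tau$. Let $q_i=2^{-(d/2+1/4)i}$.

**Coarse distances.** We first apply a standard hierarchy of nets (see, e.g., [9]).

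**Lemma 5.** *A metric algorithm can compute, for every scale $\lambda\ge r$, a set $P(\lambda)$ that contains all pairs at distance at most $\lambda$ and no pair at distance above $2\lambda$. On a random instance this costs $O(n\log n)$ evaluations.*

**Sampling rates.** A point near the boundary has little room behind it, so we sample more densely there. With $h(u)$ the distance from $u$ to $\partial Q$, the ideal rate at level $i$ is

$$p_i(u)=\min\Big\{1,\ \frac{q_i\rho_i}{\min\{h(u),\rho_i\}}\Big\}.$$

We have $p_0=1$ and $p_i\ge q_i$.

The algorithm does not know $h$, so it estimates it. It evaluates all distances to $d+1$ fixed data points. If these determine a configuration in $\mathbb R^d$ up to isometry, it lets $\hat h(u)$ be the distance from $u$ to the boundary of that configuration's convex hull. Otherwise it sets $\hat h=0$. Let $\hat p_i$ be $p_i$ with $\hat h$ in place of $h$, read as 1 where $\hat h=0$. These rates affect only the cost, never the soundness.

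**Intervals.** Form a graph in which evaluated pairs have their true lengths and pairs in $P(\lambda)$ have an edge of length $2\lambda$. Let $U$ be its shortest-path distance. Let $L(t,z)$ be the maximum of

- zero;
- the scales $\lambda\ge r$ with $(t,z)\notin P(\lambda)$;
- the numbers $\mathsf d(a,b)-U(a,t)-U(z,b)$ over evaluated pairs $(a,b)$.

In every metric, $L\le\mathsf d\le U$.

**Conflicts.** The *candidates* of $t$ are the training points $z$ with $(t,z)\in P(\tau)$. Each has an interval $[L(t,z),U(t,z)]$. A *conflict* is either two candidates whose intervals meet, or one candidate whose interval contains $\tau$. It is *near* if $(t,z)\in P(R)$ for each member $z$, and *far* otherwise.

The *depth* of a conflict is one plus the number of candidates whose upper bound is below the largest lower bound of a member. At depth $j$, the *charge* is $4K/j^2$ for a pair and $2/j$ for a single candidate.

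> **Algorithm 1: Multi-level landmark valuation**
>
> 1. Compute the sets $P(\lambda)$ and the estimates $\hat h$.
> 2. Give each data point an independent uniform *mark* in $[0,1]$. Let $\Lambda_i$ consist of the points $u$ with mark at most $\hat p_i(u)$.
> 3. For each level $i$, evaluate the pairs of $\Lambda_i$ that lie in $P(16\rho_i)$.
> 4. Compute the intervals and conflicts. Evaluate $\mathsf d(t,z)$ for each member $z$ of each near conflict at $t$.
> 5. Let $\Delta$ be the total charge of all far conflicts, divided by $n$. If $\Delta>\varepsilon$, evaluate the distance from every test point to all its candidates.
> 6. Apply (1) to the candidates of each test point, using $\mathsf d$ where it has been evaluated and $U$ elsewhere. Return the average.

### 4.2 Theoretical Analysis

The main step is to show that the intervals have width about $\delta$ on average, including near the boundary. Write $\|X\|_4=(\mathbb E X^4)^{1/4}$.

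**Lemma 6.** *There is a function $\sigma$ on $Q$ with $\int_Q\sigma\lesssim\delta$ and the following property. In a random instance with $n\ge12$, condition on the positions of a test point $t$, a training point $z$ with $|t-z|\le2\tau$, and one further training point. Then*

$$\|U(t,z)-L(t,z)\|_4\lesssim\sigma(t)+\sigma(z).$$

**Theorem 7.** *Let $s\ge s_0$ and $0\le\varepsilon\le\varepsilon_0$. Algorithm 1 is $\varepsilon$-sound. On a random instance, it makes $O(nT+n\log^{d-1}n)$ evaluations with probability at least 0.99. For $\varepsilon=0$, this bound also holds in expectation.*

The proofs are in Appendix A.2. By Theorem 3, the cost is optimal up to a constant factor whenever $T\ge\log^{d-1}n$.

## 5 Conclusion

We determined how far the triangle inequality can reduce the number of distance evaluations in unweighted threshold-KNN valuation on random data. From dimension three on, exact values cost a constant per neighbor of each test point. In the plane, $s^{3/5}$ evaluations per test point are necessary and, up to an additive logarithm, sufficient. The same analysis gives the tradeoff with guaranteed $\ell_1$ accuracy.

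The results have several limitations. Algorithm 1 saves evaluations, and we claim no saving in other arithmetic. The lower bounds do not apply to algorithms that may assume the metric is Euclidean. For $\varepsilon>0$, they do not cover algorithms that may occasionally exceed the error bound. They also use label noise, and we have not tracked the dependence of the constants on $d$ and $K$.

## References

[1] G. Zhang, Y. Wang, C. Chai, Q. Liu, and W. Wang. Localized data Shapley: Accelerating valuation for nearest neighbor algorithms. *NeurIPS*, 2025.

[2] A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.

[3] R. Jia et al. Efficient task-specific data valuation for nearest neighbor algorithms. *Proc. VLDB Endow.*, 12(11), 2019.

[4] J. T. Wang, Y. Zhu, Y.-X. Wang, R. Jia, and P. Mittal. A privacy-friendly approach to data valuation. *NeurIPS*, 2023.

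[5] M. Kerber and A. Nigmetov. Metric spaces with expensive distances. arXiv:1901.08805, 2019.

[6] D. Shasha and T.-L. Wang. New techniques for best-match retrieval. *ACM Trans. Inf. Syst.*, 1990.

[7] I. Volnyansky and V. Pestov. Curse of dimensionality in pivot-based indexes. arXiv:0906.0391, 2009.

[8] R. Krauthgamer and J. R. Lee. The black-box complexity of nearest-neighbor search. *Theor. Comput. Sci.*, 2005.

[9] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 2006.

[10] H. Le and S. Solomon. Truly optimal Euclidean spanners. *FOCS*, 2019.

[11] S. Bhore and C. D. Tóth. Euclidean Steiner spanners: Light and sparse. arXiv:2206.09648, 2022.

[12] M. Thorup and U. Zwick. Approximate distance oracles. *J. ACM*, 2005.

[13] N. Nisan. CREW PRAMs and decision trees. *SIAM J. Comput.*, 1991.

[14] G. Zhang, L. Oettershagen, L. Wang, and A. Gionis. Efficient Banzhaf-based data valuation for $k$-nearest neighbors classification. arXiv:2605.21033, 2026.

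[15] Z. Lyu and L. Peng. Exact and certified data Shapley for weighted nearest neighbor regression. arXiv:2607.11956, 2026.

## A Missing Proofs

We ignore events of probability zero in random instances, such as ties. The letters $c$ and $C$ denote positive constants that may change between occurrences.

Two facts about $Q$ are used repeatedly. A sphere of radius at most $1/2$ centered in $Q$ has at least a $2^{-d}$ fraction of its area in $Q$. Consequently, a ball of radius $y\le\sqrt d$ centered in $Q$ meets $Q$ in volume $\asymp y^d$.

### A.1 The Lower Bound

**Proof of Lemma 2.** Here the implied constants do not depend on $\kappa$, and $o(1)$ refers to $M\to\infty$ with $\kappa$ fixed. We have $R\le\min\{1/4,\tau/4\}$, and we may assume $\eta\le R/2$.

*Shape of a block.* Let $u$ lie in the ellipsoid that defines $\mathcal B(t,z)$, and let $\vartheta$ be the angle at $t$ between $u$ and $z$. Since $|u-z|\ge|t-z|-|t-u|\cos\vartheta$, we get $|t-u|(1-\cos\vartheta)<\eta$. Hence

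$$\vartheta\le3\sqrt{\eta/|t-u|}.\tag{3}$$

Integrating in polar coordinates, the part of the ellipsoid within distance $\rho$ of $t$ has volume

$$O\big(\rho^{(d+1)/2}\eta^{(d-1)/2}\big).\tag{4}$$

*There are many partners.* Condition on one test point $t$. Let $X$ count its target–partner pairs, and put $\mu=M^2\theta$, which tends to infinity. The shell for a target has probability $\asymp M/n$. Given the target, the shell for a partner has probability $\asymp M\theta/n$. Thus $c_0\mu\le\mathbb EX\le C\mu$ for a constant $c_0>0$.

Disjoint pairs are independent, so $\operatorname{Var}X\lesssim\mu+M^3\theta^2=o(\mu^2)$. By Chebyshev's inequality, $X\ge c_0\mu/2$ with probability $1-o(1)$. The two binomial counts in property 4 also satisfy their bounds with probability $1-o(1)$.

*Few targets are spoiled.* Put $\rho=2R$ if $d\ge3$, and $\rho=RM^{-1/5}$ if $d=2$. Call a target $z$ *spoiled* if one of the events (S1)–(S4) below occurs.

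To bound their probabilities, condition on $z$ and on the event that a specified point $z'$ is its partner. The remaining points, which we call *fresh*, are still independent. By (3), $z'$ lies in $\mathcal B(t,z)$ with probability $O(\sqrt\theta)=o(1)$.

- **(S1)** *The target has more than $W=1+M\theta/\kappa$ partners.* The expected number of fresh partners is $O(M\theta)$, so this has probability $O(\kappa)$.

- **(S2)** *Its block contains a point other than $z$ within distance $\rho$ of $t$.* By (4), the expected number of such fresh points is $O(M\theta^{(d-1)/2})=O(\kappa)$ for $d\ge3$. For $d=2$, it is $O(M^{7/10}\sqrt\theta)=O(\sqrt\kappa)$.

- **(S3)** *We have $d=2$, and the block contains a non-isolated training point $u\ne z$.* The case $u=z'$ was handled above, so let $u$ be fresh. If $z$ or $z'$ prevents its isolation, then $|t-u|$ is within $2\eta$ of $|t-z|$. Such a point exists with probability $O(M\theta)=o(1)$. If a fresh point prevents it, (4) bounds the probability by $O(M\sqrt\theta\cdot M\theta)=O(M^{-1/10})$.

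- **(S4)** *We have $d=2$, and another target makes an angle at most $\psi=6\sqrt{\eta/\rho}$ with $z$ at $t$.* That target is fresh because of its label, and its partner is either $z'$ or fresh. The first case has probability $O(M\theta)=o(1)$. Since $\psi=6\sqrt\kappa M^{-3/5}$, the second has probability $O(\mu\psi)=O(\kappa^{3/2})$.

The expected number of target–partner pairs with a spoiled target is therefore $(O(\sqrt\kappa)+o(1))\mu$.

Call $t$ *good* if it satisfies property 4 and at least $c_0\mu/4$ of its pairs have unspoiled targets. Choose $\kappa$ small and then $M_0$ large. By Markov's inequality, $t$ is good with probability at least 0.995. By Markov's inequality again, at least half of the test points are good with probability at least 0.99.

Let $\mathcal F$ consist of the good test points paired with their unspoiled targets. Properties 3 and 4 hold, with $c_1=c_0/8$. For $d\ge3$, excluding (S2) makes each block equal to $\{z\}$, which gives properties 1 and 2.

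For $d=2$, excluding (S3) gives property 2. Suppose two blocks at $t$ shared a point. That point is farther than $\rho$ from $t$, because (S2) is excluded and $\rho<R/2$. By (3), the two targets then make an angle at most $\psi$, which is event (S4). This proves property 1. ∎

**Proof of Theorem 3.** Take $\mathcal F$ from Lemma 2, with $M$ chosen below. A pair of data points *hits* $(t,z)\in\mathcal F$ if $\mathsf d_{t,z}$ changes its distance. By property 1, a pair hits at most two members, one for each endpoint. Note also that $M^2\theta/W\asymp M^\nu$.

*Effect of several stretches.* Declare any subfamily of $\mathcal F$ *active*, and take the pointwise maximum of its metrics and the Euclidean metric. A maximum of metrics is a metric.

Distances from a test point $t$ to training points are affected only by members with that $t$. They grow by at most $\eta$, and those that change stay below $\tau$. The active targets move by exactly $\eta$. By property 2, every other training point that moves is isolated, so its movement does not affect the order.

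We can therefore obtain the new order by moving only the active targets, one at a time and farthest first, through adjacent exchanges. A partner is never a target, so each active target passes each of its partners exactly once. These exchanges have bits $(1,0)$, and all other exchanges have equal bits. By property 4, each exchange occurs at a position $j\asymp M$, and $j>K$ if $M_0$ is large. All points preceding it were originally within $2R$ of $t$.

*Exact randomized algorithms.* Take $M=s/(4\sqrt d)^d$. By Lemma 1, activating a single member $(t,z)$ strictly decreases $\phi(z)$.

Run the algorithm with the same random choices on the Euclidean metric and on $\mathsf d_{t,z}$. The two runs coincide unless the Euclidean run evaluates a pair that hits $(t,z)$. The Euclidean answer is output with probability at least $2/3$ in the first run and at most $1/3$ in the second. So each member is hit with probability at least $1/3$. The expected cost is at least $|\mathcal F|/6$, which is $\Omega(nM^\nu)$ by property 3.

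*Sound algorithms.* Fix the random choices, and suppose that fewer than $c_1nM^2\theta/(4W)$ pairs are evaluated. Let $\mathcal F'$ be the members that are not hit. Their partner counts sum to at least $c_1nM^2\theta/2$.

Choose $A\subseteq D$ by including each point independently with a small constant probability $p$. Activate the members $(t,z)\in\mathcal F'$ with $z\in A$. The resulting metric agrees with every evaluation, so the algorithm gives the same output on it. Let $\phi_A$ be its value vector.

Consider an active target $z$ passing a partner at $t$. Let $V$ count the points of $A\setminus\{z\}$ originally within $2R$ of $t$. By Lemma 1, this exchange changes $\sum_{u\in A}\phi(u\mid t)$ by at most

$$-c_j+\frac{2c_jV}{j-1}\le-\frac c{M^2}+\frac{CV}{M^3}.$$

The variable $V$ is independent of the event $z\in A$, and $\mathbb EV=O(pM)$. Each target–partner pair of $\mathcal F'$ thus contributes at most $p(-c+Cp)/M^2$ in expectation. For a small enough constant $p$, this is $-\Omega(M^{-2})$. Summing over these pairs and dividing by $n$ gives

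$$\mathbb E\sum_{u\in A}\big(\phi_A(u)-\phi(u)\big)\le-c_*\theta$$

for a constant $c_*>0$. Hence some $A$ has $\|\phi_A-\phi\|_1\ge c_*\kappa M^{-\alpha}$. Now choose

$$M=\min\big\{s/(4\sqrt d)^d,\ (c_*\kappa/(3\varepsilon))^{1/\alpha}\big\},$$

which is at least $M_0$ for suitable $s_0$ and $\varepsilon_0$. Then $\|\phi_A-\phi\|_1>2\varepsilon$, contradicting soundness. The cost is therefore $\Omega(nM^\nu)=\Omega(nT)$. ∎

**Proof of Corollary 4.** Let $d=3$, $\tau=1/4$ and $M=s/(4\sqrt3)^3$. For large $n$, some instance satisfies Lemma 2 and has diameter at least $1/2$. Take $k$ translates of it at mutual distance greater than $\xi\sqrt3$.

After any $\xi$-perturbation, distances within a copy are at most $\xi\sqrt3$, and distances between copies are larger. Every optimal solution therefore has one center in each copy, and its clusters are the copies. The optimal radius is at least $1/4$.

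No block and no $\tau$-ball reaches another copy. The argument for exact randomized algorithms thus applies to the union of the $k$ families, which has $\Omega(kn^2)$ members. ∎

### A.2 The Upper Bound

Until $\Gamma$ is chosen at the end, the implied constants do not depend on it.

**Proof of Lemma 5.** At scale $\lambda$, put $x=\lambda/16$. We maintain centers that are more than $x$ apart, assign each point to a center within $x$, and know which pairs of centers are within $18x$. Let $P(\lambda)$ contain the pairs whose centers are equal or within $18x$. It includes all pairs within $16x$ and only pairs within $20x$, as required.

Start with one center, evaluate its distances to all points, and take the least scale at least $16\tau$ for which the invariant holds. At this scale and above, $P$ contains all pairs.

To pass from $\lambda$ to $\lambda/2$, scan the points. Evaluate the distance from the current point $u$ to each new center $v$ with $(u,v)\in P(\lambda)$. Assign $u$ to one within $x/2$ if there is one, and otherwise make $u$ a new center. All pairs of new centers within $\lambda$ get evaluated, so the invariant is preserved.

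In $\mathbb R^d$, packing bounds the evaluations by $O(1)$ per point and scale. Since $r\gtrsim n^{-1/d}$, a random instance has $O(\log n)$ scales to process. ∎

We record three estimates. First, level 0 evaluates every pair within $16r$. Together with the edges from the sets $P(\lambda)$, this gives

$$U\le4\mathsf d.\tag{5}$$

Second, the choice of $q_i$ gives

$$\delta_i:=\frac{(nq_i\rho_i)^{-2/(d-1)}}{\rho_i}=2^{-i/(2d-2)}\delta,\qquad nq_i^2\rho_i^d=2^{-i/2}J.\tag{6}$$

Third, $p_i=q_i$ except within $\rho_i$ of a facet, and $\int_0^{\rho_i}\min\{1,q_i\rho_i/y\}\,dy=q_i\rho_i(1+\ln(1/q_i))$. Summing over the facets shows that, for every ball $B$ of radius $32\rho_i$,

$$\int_Qp_i\lesssim(1+i)q_i,\qquad\int_{B\cap Q}p_i\lesssim(1+i)q_i\rho_i^d.\tag{7}$$

On a random instance the convex hull lies in $Q$, so $\hat h\le h$. Every point $u$ with mark at most $p_i(u)$ therefore belongs to $\Lambda_i$.

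**Lemma 8.** *In a random instance, condition on everything except the positions and marks of a set $S$ of at least $n/3$ training points. If $x,x'\notin S$ are data points with $|x-x'|\le2\tau$, then $\big\|U(x,x')-|x-x'|\big\|_4\lesssim\delta$.*

*Proof.* If $|x-x'|\le16r$, the distance is known exactly. Otherwise choose the level $\ell$ with $4\rho_\ell<|x-x'|\le8\rho_\ell$.

For $1\le i\le\ell$, consider the cylinder of radius $\rho_i$ whose axis is the part of the segment $xx'$ at distance between $\rho_i$ and $3\rho_i/2$ from $x$. Among the points of $S$ in it with mark at most $q_i$, let $u_i$ be closest to the axis, at distance $w_i$. If there is none, call the cylinder empty and put $w_i=\rho_i$. Put $u_0=x$ and $w_0=0$. Define $u_i'$ and $w_i'$ symmetrically from $x'$.

The axis lies in $Q$. For $y\le\rho_i$, packing balls of radius $y/4$ along it shows that the subcylinder of radius $y$ meets $Q$ in volume $\gtrsim\rho_iy^{d-1}$. Hence

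$$\Pr[w_i>y]\le\exp(-cnq_i\rho_iy^{d-1}),\qquad\text{so}\qquad\|w_i^2/\rho_i\|_4\lesssim\delta_i.$$

By (6) and Minkowski's inequality, it now suffices to prove

$$U(x,x')-|x-x'|\lesssim\sum_{i=1}^{\ell}\frac{w_i^2+w_i'^2}{\rho_i}.\tag{8}$$

Suppose first that no cylinder is empty, and follow the path $u_0,\dots,u_\ell,u_\ell',\dots,u_0'$. The points $u_{i-1},u_i$ lie in $\Lambda_{i-1}$ and are within $6\rho_{i-1}$, so this pair is evaluated. The hop advances at least $\rho_i/4$ along the segment. Its length therefore exceeds its advance by at most $2(w_{i-1}+w_i)^2/\rho_i$. The same holds on the primed side.

The middle hop joins points of $\Lambda_\ell$ within $8\rho_\ell$, so it is also evaluated. It advances at least $\rho_\ell$, and its excess is at most $(w_\ell+w_\ell')^2/\rho_\ell$. The advances sum to $|x-x'|$, which proves (8).

Otherwise, let $i_0$ be the highest level with an empty cylinder. The right side of (8) is then at least $\rho_{i_0}$. If $i_0=\ell$, (5) suffices. If $i_0<\ell$, go directly from $x$ to $u_{i_0+1}$ and from $u_{i_0+1}'$ to $x'$. By (5), these two hops cost $O(\rho_{i_0})$. The rest of the path is as before. ∎

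**Proof of Lemma 6.** Define

$$\sigma(u)=\sum_i\delta_i\,p_i(u)/q_i.$$

Then $\sigma\ge\delta$, and (6) and (7) give $\int_Q\sigma\lesssim\delta$.

If $|t-z|\le16r$, the interval has width zero. Otherwise choose $\ell$ with $4\rho_\ell<|t-z|\le8\rho_\ell$. Split the unconditioned training points into sets $S_1,S_2$ of size at least $n/3$.

*A landmark behind $t$.* Let $v$ be the unit vector from $z$ toward $t$, and define the *excess* of a point $a$ as

$$e(a)=|a-t|-\langle a-t,v\rangle.$$

If $p_\ell(t)=1$, take $a=t$ and $Y=0$. Otherwise consider the points $u\in S_1$ within $\rho_\ell$ of $t$ whose marks are at most $p_\ell(u)$. Let $a$ be one of least excess, and put $Y=\min\{e(a),\rho_\ell\}$. If there is none, put $Y=\rho_\ell$. Whenever $a$ exists, we have $a\in\Lambda_\ell$ and $e(a)\le2Y$.

We claim that $\|Y\|_4\lesssim\sigma(t)$. Assume $p_\ell(t)<1$ and put $H=\min\{h(t),\rho_\ell\}$, so that $p_\ell(t)=q_\ell\rho_\ell/H$. Let $0<y<\rho_\ell$.

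- If $y\le H$, consider the cylinder of radius $\sqrt{Hy}/2$ with axis from $t+Hv/4$ to $t+Hv/2$. It lies within $H$ of $t$, hence in $Q$, and has volume $\asymp H(Hy)^{(d-1)/2}$. On it, $e\le y$ and $p_\ell\ge q_\ell\rho_\ell/(2H)$.
- If $y>H$, consider the part of $Q$ within $y/2$ of $t$. It has volume $\asymp y^d$. On it, $e\le y$ and $p_\ell\ge q_\ell\rho_\ell/(2y)$.

In both cases,

$$\Pr[Y>y]\le\exp\big(-cnq_\ell\rho_\ell(Hy)^{(d-1)/2}\big).$$

Thus $\|Y\|_4\lesssim\delta_\ell\rho_\ell/H=\delta_\ell p_\ell(t)/q_\ell\le\sigma(t)$, as claimed. Define $b$ and $Y'$ in the same way at $z$, using $-v$. Then $\|Y'\|_4\lesssim\sigma(z)$.

*Width of the interval.* If $a$ or $b$ does not exist, (5) bounds the width by $O(\rho_\ell)=O(Y+Y')$. Otherwise $|a-b|\le10\rho_\ell$, so $(a,b)$ is evaluated. Projecting onto $v$ gives

$$|a-b|\ge|a-t|+|t-z|+|z-b|-2Y-2Y'.$$

Write $E(x,x')=U(x,x')-|x-x'|$. The definition of $L$ now yields

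$$U(t,z)-L(t,z)\le E(t,z)+E(a,t)+E(z,b)+2Y+2Y'.$$

The choice of $a$ and $b$ does not depend on $S_2$. Lemma 8 with $S=S_2$ therefore bounds each of the first three terms by $O(\delta)$ in the norm $\|\cdot\|_4$. ∎

**Proof of Theorem 7.**

*Soundness.* Fix any metric. Non-candidates are beyond $\tau$ and have value zero. If step 5 evaluates all candidates, the output is exact.

Otherwise, compare the order and bits used in step 6 with the true ones at a test point $t$. For each candidate, both the distance used and the true distance lie in its interval. A wrong bit or an inverted pair is therefore a conflict. It is a far conflict, since all members of near conflicts have been evaluated.

First correct the wrong bits. Then sort by adjacent exchanges, which exchanges each inverted pair once and no other pair. The candidates counted in the depth of a conflict precede its member with the largest lower bound in both orders, and hence throughout. None of them is a member of the conflict. So each correction takes place at a position no smaller than its depth. By Lemma 1, it changes the vector by at most its charge. The averaged error is at most $\Delta\le\varepsilon$.

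From now on, the instance is random.

*Cost of steps 1–3.* Step 1 costs $O(n\log n)$. The $d+1$ reference points are almost surely affinely independent, so the configuration is recovered up to isometry.

Call a data point $u$ *exceptional* if $\hat h(u)<h(u)/2$. Let $h_j=\min\{u_j,1-u_j\}$ for each coordinate $j$. For each choice of signs, consider the box

$$\{x\in Q:\ \pm(x_j-u_j)\ge h(u)/2\text{ for all }j\}.$$

Each of these $2^d$ boxes has volume at least $2^{-d}\prod_jh_j$. If all of them contain data points, then every point within $h(u)/2$ of $u$ has a data point in each of its orthants, and so lies in the convex hull. Hence $u$ is exceptional with probability at most $2^d\exp(-cn\prod_jh_j)$.

The set where $\prod_jh_j\le y$ has volume $O(y\log^{d-1}(2/y))$ for $y\le1$. Integrating, the expected number of exceptional points is $O(\log^{d-1}n)$. Each takes part in at most $2n$ evaluations.

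Any other point $u$ of $\Lambda_i$ has mark at most $2p_i(u)$, and pairs evaluated at level $i$ are within $32\rho_i$. By (6) and (7), the expected number of these pairs is

$$\lesssim\sum_in^2(1+i)^2q_i^2\rho_i^d=nJ\sum_i(1+i)^22^{-i/2}\lesssim nJ.$$

*Counting conflicts.* Fix a scale $\lambda\in[R,\tau]$. Condition on the positions of $t,z,z'$, with both training points within $\min\{4\lambda,2\tau\}$ of $t$. Put $g=\big||t-z|-|t-z'|\big|$. If $z$ and $z'$ conflict, their interval widths sum to at least $g$. Lemma 6 and Markov's inequality give

$$\sqrt{\Pr[z,z'\text{ conflict at }t]}\lesssim\sum_{u\in\{t,z,z'\}}\min\{1,\sigma(u)^2/g^2\}.\tag{9}$$

Integrate the term for $u$ first over a training point other than $u$, in polar coordinates about $t$. This gives $O(\lambda^{d-1}\sigma(u))$. The remaining point other than $u$ lies within $4\lambda$ of $u$ and contributes a factor $O(\lambda^d)$. Finally integrate over $u$, using $\int_Q\sigma\lesssim\delta$. The integral of (9) is thus $O(\lambda^{2d-1}\delta)$.

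For a single conflict, the same argument applies with $g=\big||t-z|-\tau\big|$ and $u\in\{t,z\}$. The integral is then $O(\lambda^{d-1}\delta)$.

A probability is at most its square root. So, summed over all test points, the expected numbers of pair conflicts and single conflicts with all members within $4\lambda$ are, respectively,

$$O(n^3\lambda^{2d-1}\delta)\qquad\text{and}\qquad O(n^2\lambda^{d-1}\delta).\tag{10}$$

*Cost of step 4.* If $d\ge3$, then $R=r$, and level 0 has already evaluated every pair of $P(R)$. If $d=2$, apply (10) with $\lambda=R$. By (2), the expected cost is $O(nM^2\delta/R)=O(nM^{3/5})$.

*Step 5 rarely evaluates anything.* If $M=s$, then $R=\tau$ and there are no far conflicts. This includes the case $\varepsilon=0$. So suppose that $M=\Gamma\varepsilon^{-1/\alpha}$.

Assign each far conflict to the largest scale $\lambda\in[R,\tau)$ for which some member $z$ has $(t,z)\notin P(\lambda)$. Its members are within $4\lambda$ of $t$, and one of them has lower bound at least $\lambda$.

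Let $V$ count the other training points within $\lambda/5$ of $t$. By (5), the depth is at least $1+V$. Given the positions of $t$ and the members, $V$ is binomial with mean $\gtrsim n\lambda^d$. Hence

$$\mathbb E(1+V)^{-4}\le24\,\mathbb E\frac1{(V+1)(V+2)(V+3)(V+4)}\le\frac{24}{(\mathbb EV)^4}\lesssim(n\lambda^d)^{-4}.$$

The bounds (10) were obtained by integrating square roots of probabilities. By the Cauchy–Schwarz inequality, including the charges therefore multiplies them by $O((n\lambda^d)^{-2})$ and $O((n\lambda^d)^{-1})$, respectively. Summing over scales,

$$\mathbb E\Delta\lesssim\frac1n\sum_{R\le\lambda<\tau}\left(\frac{n^3\lambda^{2d-1}\delta}{(n\lambda^d)^2}+\frac{n^2\lambda^{d-1}\delta}{n\lambda^d}\right)\lesssim\frac\delta R\lesssim M^{-\alpha}=\Gamma^{-\alpha}\varepsilon.$$

Choose the constant $\Gamma$ so that $\Pr[\Delta>\varepsilon]\le0.005$. Steps 1–4 have expected cost $O(nT+n\log^{d-1}n)$. By Markov's inequality, they exceed 200 times their expected cost with probability at most 0.005. This proves the theorem. ∎

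## B Expanded Related Work

### B.1 KNN Shapley Values

Formula (1) is due to Jia et al. [3]. They also approximate the values by truncating the neighbor list, with an error guarantee for each coordinate rather than in $\ell_1$. Wang et al. [4] study a threshold utility that ignores the order within the ball. The order-sensitive utility and the landmark approach examined here are those of Zhang et al. [1]. Recent hardness results [14, 15] concern other KNN games, where the difficulty lies in counting coalitions. We know of no earlier tight bound on the distance evaluations needed for KNN valuation on random data.

### B.2 Metric Search

Bounding unknown distances by paths through known ones goes back at least to Shasha and Wang [6]. Our cost model and the path bounds in $L$ and $U$ follow Kerber and Nigmetov [5], who study spanners and approximate nearest neighbors. Krauthgamer and Lee [8] relate the black-box complexity of approximate search to the doubling dimension. Volnyansky and Pestov [7] prove that pivot indexes fail on concentrated random data of superlogarithmic dimension. These lower bounds concern finding neighbors. Theorem 3 shows that valuing them is costly in dimension three, for every metric algorithm.

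### B.3 Spanners and Query Lower Bounds

The quantity $\varepsilon^{-(d-1)/2}$ is also the optimal sparsity of Euclidean Steiner $(1+\varepsilon)$-spanners, by Le and Solomon [10] and Bhore and Tóth [11]. From that literature we take the use of thin ellipsoids and the quadratic cost of a sideways deviation. Sparser and sparser random landmark sets appear in Thorup and Zwick [12]. The coupling used for exact randomized algorithms is Nisan's block sensitivity argument [13].

The steps specific to this paper are the random combination of stretches that prevents cancellation among Shapley values, and the balance between landmark accuracy and near ties in the neighbor order. That balance produces the planar exponents $3/5$ and $3/7$.
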